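# Sharp regularity thresholds for the ODE stability criteria of birth-and-death processes with 0-homogeneous rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A criterion of Jonckheere and Shneer says that a birth-and-death process on $\mathbb Z_+^N$ with 0-homogeneous rates and $C^1$ drift is positive recurrent if, from each point of the unit sphere, some solution of the associated differential equation reaches the origin in uniformly bounded time. We determine how much regularity this criterion needs. Throughout, the rates are continuous and positive, except that the death rate of an empty coordinate is zero.

In dimension 2, for drifts that vanish nowhere, the critical Hölder exponent is $1/4$. The criterion holds at this exponent and fails for every smaller one. The threshold comes from the spacing between the directions of lattice points.

In each dimension $N\ge3$, the criterion holds for a concave modulus of continuity if and only if the modulus satisfies Osgood's condition. For every other modulus we construct two processes with the same nowhere vanishing drift, one positive recurrent and the other transient.

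## 1. Introduction

Let $X$ be a birth-and-death process on $\mathbb Z_+^N$, $N\ge2$, whose birth rates $\lambda_i(x)$ and death rates $\phi_i(x)$ depend only on the direction of $x$. Such processes describe networks that share capacity according to the proportions of the classes present. Their stability is usually read from the equation

$$\frac{du}{dt}=\delta(u),\qquad \delta=\lambda-\phi. \tag{1}$$

Jonckheere and Shneer [13] consider two conditions on (1).

* **(S)** There is $T<\infty$ such that, from each $x$ with $|x|=1$, some solution reaches $0$ by time $T$.
* **(U)** There are $T<\infty$ and $a>1$ such that, from each $x$ with $|x|=1$, some solution avoids $0$ on $[0,T]$ and satisfies $|u(T)|\ge a$.

Their Theorem 1 derives positive recurrence from (S) when $\delta$ is $C^1$. Their Theorem 2 derives transience from (U) when $\delta$ is Lipschitz, under a further technical assumption that plays no role here. In Remark 3.3 they suggest that their stability argument should extend to continuous drifts.

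For continuous drifts, the fluid limit method [6, 10] proves stability when *every* solution drains. It leaves open the case where some solutions drain and others escape. One must then find out which solutions the process follows, and the answer may be random [11].

In several other settings, mean rates or fluid paths are known not to decide stability. These involve discontinuous dynamics or boundary effects [1, 4, 7, 9], or a vanishing drift [12]. In our examples the drift is continuous up to the boundary and vanishes nowhere.

The selection of solutions by noise has been studied for diffusions, starting with Bafico and Baldi [2]. In one dimension, small noise favours solutions that leave an isolated singular point at once. This might suggest that continuity is enough in the plane, where the direction is one-dimensional. A lattice process, however, sees the drift only at rational directions, and this turns out to matter. Sharpness of Osgood's condition for a different problem, the continuity equation, was recently studied in [5].

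We prove three main results. First, if $N=2$ and $\delta$ is nowhere zero and $1/4$-Hölder, then (S) implies positive recurrence, even though other solutions may escape to infinity. Second, this fails for every Hölder exponent below $1/4$, even with constant birth rates. Third, for $N\ge3$ and any concave modulus violating Osgood's condition, one drift can satisfy both (S) and (U) and belong to both a positive recurrent and a transient process. In that class, no condition on the drift alone characterizes stability.

Section 2 gives the assumptions and two standard tests. Section 3 treats Osgood drifts, and Section 4 proves the planar criteria. The counterexamples are in Section 5, and Section 6 summarizes the thresholds.

## 2. The model

The process jumps from $x$ to $x+e_i$ at rate $\lambda_i(x)$ and to $x-e_i$ at rate $\phi_i(x)$. The following assumption is always in force.

**(R)** On $\mathbb R_+^N\setminus\{0\}$ the rates are continuous and 0-homogeneous. Moreover $\lambda_i>0$, $\phi_i(x)>0$ if $x_i>0$, and $\phi_i(x)=0$ if $x_i=0$.

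At the origin the birth rates are arbitrary positive numbers. Thus $X$ is irreducible, its rates are bounded, and its birth rates are bounded below. We write $\mathcal L$ for its generator.

Put $r(x)=\sum_i x_i$, $z(x)=x/r(x)$ and $\Sigma=\{x\ge0:r(x)=1\}$. A *modulus* is a continuous, concave, strictly increasing function $\omega$ with $\omega(0)=0$. It is *Osgood* if $\int_0^1dt/\omega(t)=\infty$. The drift *has modulus* $\omega$ if $|\delta(z)-\delta(z')|\le C\omega(|z-z'|)$ on $\Sigma$ for some $C$.

As is customary for urn models [3], we separate size from direction and change the clock. Let

$$g(z)=\sum_i\delta_i(z),\qquad f(z)=\delta(z)-g(z)z,\qquad G=\max|g|.$$

With $d\tau=dt/r$, equation (1), up to the hitting time of $0$, becomes

$$\dot r=g(z)\,r,\qquad \dot z=f(z). \tag{2}$$

Since $f_i>0$ where $z_i=0$, solutions stay in $\Sigma$ and exist for all $\tau\ge0$. A *solution from $z$* is a solution $u=rz$ of (2) with $u(0)=z$.

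Let $\hat X$ be the time change of $X$ in which the rates out of $x$ are multiplied by $\max(r(x),1)$. Start it at $x$, and put $R=r(x)$ and $u_R=\hat X/R$. Comparison with a linear birth process and Doob's inequality give

$$u_R(\tau)=z(x)+\int_0^\tau r(u_R)\delta(u_R)\,d\tau'+e_R(\tau),\qquad E\sup_{[0,T]}|e_R|^2\le \frac{C_T}R,\qquad E\sup_{[0,T]}|u_R|^2\le C_T .$$

A *fluid limit from $z$* is a weak limit of $u_R$ along a sequence with $R\to\infty$ and $z(x)\to z$. By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence, and the limit is almost surely a solution from $z$. The same compactness gives the following.

**(F)** Fix $z$, $T$ and $\varepsilon>0$. If $z(x)$ is close enough to $z$, then $u_R$ is within $\varepsilon$ of some solution from $z$ on $[0,T]$, outside an event of probability $O(1/R)$.

The next tests are versions of standard ones [6, 9, 11].

**Lemma 1.**

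(a) *Let $V$ be continuous, 1-homogeneous and positive on $\Sigma$. Suppose that each $z\in\Sigma$ has a time $T>0$ with $\sup E\,V(u(T))<V(z)$, the supremum being over fluid limits from $z$. Then $X$ is positive recurrent.*

(b) *Let $\mathcal K\subset\Sigma$ be compact and nonempty. Suppose that each $z\in\mathcal K$ has a time $T>0$ such that every solution from $z$ has $z(T)$ in the interior of $\mathcal K$ relative to $\Sigma$, and $\inf E\log r(T)>0$ over fluid limits from $z$. Then $X$ is transient.*

**Proof.** (a) By uniform integrability, each $z$ has a neighbourhood and a number $q<1$ such that $E_xV(\hat X(T))\le qV(x)$ for all large $x$ with direction in that neighbourhood. Take a finite subcover and sample $\hat X$ with the corresponding state-dependent time steps. The mean of $V$ decays geometrically until the sampled chain enters a finite set. In the clock of $X$, a step from $x$ has mean duration at most $Cr(x)\le C'V(x)$. Hence $X$ reaches that finite set in finite mean time from every state.

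(b) Put $\xi=\log\big(r(\hat X(T))/r(x)\big)$. By (F) and a finite subcover, there are finitely many time steps and constants $c,C>0$ with the following property. For large $x$ with $z(x)\in\mathcal K$, the event $\mathcal E=\{z(\hat X(T))\in\mathcal K,\ |\xi|\le C\}$ satisfies
$$P(\mathcal E^c)\le C/r(x),\qquad E[\xi;\mathcal E]\ge c.$$
For a small $\gamma\in(0,1)$ we then have $E[e^{-\gamma\xi};\mathcal E]\le1-\gamma c/2$.

Let $W=r^{-\gamma}$ at nonzero points with direction in $\mathcal K$, and $W=1$ elsewhere. For large $R_0$, $W$ is a supermartingale along the sampled chain until the chain leaves $\{z\in\mathcal K,\ r\ge R_0\}$. Outside this set $W\ge R_0^{-\gamma}$, so from a distant starting point the chain stays in it forever with positive probability. This rules out recurrence, since a recurrent $\hat X$ would eventually sit at $0$ for longer than the largest time step. ∎

## 3. Osgood drifts

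When solutions are unique, the usual fluid limit argument applies. We record it for comparison.

**Proposition 1.** *If $\delta$ has an Osgood modulus, then (S) implies positive recurrence and (U) implies transience.*

**Proof.** By Osgood's theorem there is exactly one solution from each $z$. Under (S) it has $r(T)<1$ for some $T$, and Lemma 1(a) applies with $V=r$. Under (U), concatenating rescaled solutions shows that it is unbounded, and Lemma 1(b) applies with $\mathcal K=\Sigma$. ∎

## 4. Hölder drifts in dimension 2

Let $N=2$ and $\theta=x_1/r$. We regard $g$ as a function of $\theta\in[0,1]$ and write $f=\delta_1-\theta g$ for the first coordinate of the angular field. Then $f(0)>0>f(1)$, the jumps of $\theta$ are $O(1/r)$, and

$$\mathcal Lr=g(\theta),\qquad \mathcal L\theta=f(\theta)/r+O(r^{-2}). \tag{3}$$

### 4.1. Stability conditions

**Theorem 1.** *Let $N=2$ and assume (R). If $\delta$ is nowhere zero, is Hölder continuous with exponent $1/4$ on $\Sigma$, and satisfies (S), then $X$ is positive recurrent.*

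The exponent has a short explanation. At distance $R$ from the origin, noise moves the direction by about $R^{-1/2}$ in a time of order $R$. The directions of lattice points at that distance are about $R^{-2}$ apart, so their drifts determine an $\alpha$-Hölder field up to an error $R^{-2\alpha}$. The two quantities agree at $\alpha=1/4$.

Call $\theta_0$ *outward* if $f(\theta_0)=0$ and $g(\theta_0)>0$. We must show that $X$ does not linger near such a direction. Fix one, together with a compact interval $I\subset(0,1)$ centred at $\theta_0$ on which $g\ge g_0>0$.

**Lemma 2.** *There is $\theta_c\in I$ with $(\theta-\theta_c)f(\theta)\ge0$ on $I$. Moreover $\int_I d\theta/|f|<\infty$.*

**Proof.** Since $r$ increases while the direction is in $I$, the solution supplied by (S) from any $\theta\in I$ leaves $I$ within a $\tau$-time $T_1$ independent of $\theta$.

Suppose it leaves through the right endpoint $\theta_+$. At its first passage through each level it has $\dot\theta\ge0$, so $f\ge0$ on $(\theta,\theta_+]$. A change of variables gives $\int_\theta^{\theta_+}d\theta'/(|f|+\varepsilon)\le T_1$ for every $\varepsilon>0$. The symmetric statements hold for an exit to the left.

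Take for $\theta_c$ the infimum of the starting points that exit to the right, or $\theta_+$ if there are none. Monotone convergence gives $\int_I d\theta/|f|\le2T_1$. ∎

Let $J$ and $J'\subset I$ be the open intervals centred at $\theta_0$ with radii $\ell$ and $2\ell$. Put
$$\mathcal D=\{x\in\mathbb Z_+^2:\ \theta(x)\in J,\ R/2\le r(x)\le 2R\},$$
and let $\nu$ be the exit time of $X$ from $\mathcal D$. In this subsection constants depend on the rates and on $I$, but not on $\ell$ or $R$. We take $R$ large, depending on $\ell$.

**Proposition 2.** *As $R\to\infty$,*
$$\sup_{x\in\mathcal D}E_x\nu\le R\Big(C\int_{J'}\frac{d\theta}{|f|}+o(1)\Big).$$

The proof uses boxes of many sizes. A *scale* is a power of two $b$ with $b_0\le b\le\sqrt{\kappa R}$. The power of two $b_0$ and a constant $K\ge1$ are chosen in Lemma 3, and $\kappa\le1/27$ is chosen in Lemma 4. For $x\in\mathcal D$ define

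$$Q(x,b)=\{x'\in\mathbb Z_+^2:\ |r(x')-r(x)|<b^2,\ |\theta(x')-\theta(x)|<Kb/R\}.$$

These boxes and their neighbouring sites lie in $\{\theta\in J',\ R/3\le r\le3R\}$. If $\sigma$ is the exit time from $Q(x,b)$, then (3) gives

$$E_x\sigma\le b^2/g_0. \tag{4}$$

Call $x$ *$b$-slow* if
$$E_x\int_0^\sigma|f(\theta(X_t))|\,dt\le b .$$

The next lemma is a lattice analogue of Krylov's estimate for semimartingales [14]. We prove it by counting the collisions of two copies of the process.

**Lemma 3.** *There are $K,b_0,c_1,C_1$, independent of $\kappa$, such that for every $b$-slow $x$ the set*
$$A=\{x'\in Q(x,b):|f(\theta(x'))|\le C_1/b\}$$
*has at least $c_1b^3$ elements.*

**Proof.** Slowness, (3) and (4) give $E|\theta(X_\sigma)-\theta(x)|\le Cb/R$, with $C$ independent of $K$. For large $K$, an exit through the sides therefore has probability at most $1/4$.

The martingale part of $r(X_\sigma)$ has variance at most $Cb^2$, and $g>0$ in the box. So an exit at level $r(x)-b^2$ has probability at most $C/b^2$, which is at most $1/4$ for large $b_0$. Thus $X$ exits at level $r(x)+b^2$ with probability at least $1/2$.

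Let $T_k$ be the first time at level $r(x)+k$. For $x'$ on that level, $0\le k<b^2$, put
$$\mu(x')=P(T_k<\sigma,\ X_{T_k}=x').$$
Then $\sum\mu(x')\ge b^2/2$. Mean holding times are bounded below, so slowness gives $\sum\mu(x')|f(\theta(x'))|\le Cb$. Hence, for large $C_1$,

$$\mu(A)\ge b^2/4. \tag{5}$$

Consider the linear function $Y(x')=x_1'-\theta(x)r(x')$. Up to time $\sigma$ we have $|Y(X_t)|\le Cb$. Since $\mathcal LY=f+(\theta-\theta(x))g$, we also have

$$E\int_0^\sigma|\mathcal LY(X_t)|\,dt\le b+Cb^3/R\le Cb. \tag{6}$$

Take an independent copy $X'$ and set $D_k=Y(X_{T_k\wedge\sigma})-Y(X'_{T_k'\wedge\sigma'})$. Let $\mathcal F_k$ be generated by the two paths up to these times. Jensen's inequality gives
$$E\big[|D_{k+1}|-|D_k|\,\big|\,\mathcal F_k\big]\ge-\big|E[D_{k+1}-D_k\mid\mathcal F_k]\big| .$$

Say that a collision occurs at $k$ if $T_k<\sigma$, $T'_k<\sigma'$ and $X_{T_k}=X'_{T_k'}$. In that case $D_k=0$. With probability at least some $c>0$, the next jumps of the two copies are $+e_1$ and $+e_2$, and then $|D_{k+1}|=1$. So at a collision the left side above is at least $c$.

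The expected number of collisions is $\sum\mu(x')^2$. Summing over $k$ and using (6), we get
$$c\sum\mu(x')^2\le E|D_{b^2}|+Cb\le C'b.$$
By (5) and the Cauchy–Schwarz inequality, $|A|\ge\mu(A)^2/\sum\mu(x')^2\ge c_1b^3$. ∎

We now pass from lattice points to Lebesgue measure. This is the only use of Hölder continuity.

**Lemma 4.** *If $\kappa$ is small enough, every $b$-slow $x$ satisfies at least one of the following.*

(i) *The set $\{\theta:\ |\theta-\theta(x)|<2Kb/R,\ |f(\theta)|\le C/b\}$ has measure at least $cb/R$.*

(ii) *We have $b>R^{1/4}$, and there are integers $a,q$ with $1\le q\le R/b^3$ and $|\theta(x)-a/q|\le (K+1)/(qb^2)$.*

**Proof.** Suppose first that $b\le R^{1/4}$. Some level of the box contains at least $c_1b/2$ points of $A$, and their directions are at least $1/(3R)$ apart. Within distance $1/(6R)$ of each of them, $|f|\le C_1/b+CR^{-1/4}\le C'/b$. This gives (i).

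Now let $b>R^{1/4}$ and suppose that (ii) fails. Call a point of the box *crowded* if its direction is within $\kappa/(b^2R)$ of the direction of another point of the box. We bound the number of crowded points.

Describe a point by $(p,k)=(x'_1,r(x'))$. If $(p,k)$ is crowded by $(p',k')$, then $k\ne k'$ and $|pk'-p'k|\le9\kappa R/b^2$. Write $(p'-p)/(k'-k)=a/q$ in lowest terms, with $q>0$. Then

$$q\le2b^2,\qquad |pq-ka|\le\frac{9\kappa R}{b^2},\qquad \Big|\theta(x)-\frac aq\Big|\le\frac{Kb}R+\frac1{qb^2}. \tag{7}$$

The last inequality and the failure of (ii) force $q>R/b^3$.

Fix such a fraction $a/q$. Since $b^2\le\kappa R$, the integer $pq-ka$ has at most $19\kappa R/b^2$ possible values. Each value determines $k$ modulo $q$, which leaves at most $4b^2/q$ choices of $k$, and $k$ then determines $p$. So the fraction accounts for at most $76\kappa R/q$ crowded points.

Reduced fractions with $P\le q<2P$ are at least $1/(4P^2)$ apart. For $P\le 2b^2$, at most $17+8KP^2b/R$ of them satisfy (7). Summing over powers of two with $R/(2b^3)<P\le2b^2$, the number of crowded points is at most
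$$\sum_P\frac{76\kappa R}{P}\Big(17+\frac{8KP^2b}{R}\Big)\le76\kappa(68+32K)\,b^3 .$$
Fix $\kappa$ so that this is at most $c_1b^3/2$.

At least $c_1b^3/2$ points of $A$ are then not crowded. The intervals of length $\kappa/(b^2R)$ centred at their directions are disjoint. On them
$$|f|\le C_1/b+C(b^2R)^{-1/4}\le C'/b,$$
because $b^2\le R$. Their total length is at least $c_1\kappa b/(2R)$, which gives (i). ∎

**Proof of Proposition 2.** For large $R$, no point is slow at the largest scale. Indeed, at that scale $R/b^3<1$, so (ii) is impossible. Alternative (i) would give an interval of length $O(R^{-1/2})$ on which the integral of $1/|f|$ is at least $cb^2/R\ge c\kappa/4$. For large $R$ this contradicts the integrability in Lemma 2.

For $x\in\mathcal D$, let $b(x)$ be the smallest scale at which $x$ is not slow. Let $E_b$ be the set of directions of the $b$-slow points of $\mathcal D$. For a small constant $\varepsilon\le1/(2K)$ define
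$$\psi(\theta)=\max\Big\{b_0,\ \max_b\big(2b-\varepsilon R\operatorname{dist}(\theta,E_b)\big)\Big\},\qquad H(\theta)=\Big|\int_{\theta_c}^\theta\psi\Big| .$$
The function $\psi$ is $\varepsilon R$-Lipschitz and at most $\sqrt R$. Either $b(x)=b_0$ or $\theta(x)\in E_{b(x)/2}$, so $\psi(\theta(x))\ge b(x)$. Hence $\psi\ge b(x)/2$ throughout $Q(x,b(x))$.

*The drift of $H$.* We have
$$H(\theta')-H(\theta)\ge\operatorname{sgn}(\theta-\theta_c)\,\psi(\theta)(\theta'-\theta)-\tfrac12\varepsilon R(\theta'-\theta)^2 .$$
By (3) and Lemma 2, for large $R$ this gives, in every box,
$$R\,\mathcal L(H\circ\theta)\ge\tfrac13\psi|f|-C\varepsilon ,$$
with $C$ independent of $\varepsilon$. Take $b=b(x)$. Since $x$ is not $b$-slow, (4) yields
$$R\,E_x\big[H(\theta(X_\sigma))-H(\theta(x))\big]\ge b^2/6-C\varepsilon E_x\sigma\ge (g_0/12)\,E_x\sigma,$$
once $\varepsilon$ is fixed small enough.

Run the process through successive boxes $Q(x,b(x))$, each centred at the exit point of the previous one, until an exit point lies outside $\mathcal D$. The direction stays in $J'$ throughout. Summing the last inequality gives

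$$E_x\nu\le CR\int_{J'}\psi . \tag{8}$$

*The integral of $\psi$.* Let $U_b$ be the neighbourhood of $E_b$ of radius $2b/(\varepsilon R)$. Then
$$\int_{J'}\psi\le b_0|J'|+\sum_b2b\,|U_b|.$$
We split $U_b$ according to the two alternatives of Lemma 4.

Among the directions satisfying (i), choose a maximal $4Kb/R$-separated family. The corresponding sets in (i) are disjoint, so this part of $U_b$ has measure at most $C\,|\{\theta\in J':|f|\le C/b\}|$. Multiplying by $b$ and summing over powers of two gives at most $C\int_{J'}d\theta/|f|$.

In case (ii) we have $b/R\le1/(qb^2)$. This part of $U_b$ is therefore covered by intervals of radius $C/(qb^2)$ around the fractions $a/q\in J'$ with $q\le R/b^3$. Each $q$ allows at most $q|J'|+1$ numerators. The contribution is at most
$$C\sum_{b>R^{1/4}}b\Big(\frac{|J'|R}{b^5}+\frac{\log R}{b^2}\Big)\le C|J'|+o(1).$$

Finally $|J'|\le C\int_{J'}d\theta/|f|$, because $f$ is bounded. The proposition follows from (8). ∎

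**Proof of Theorem 1.** Fix $T>0$ with $e^{GT}\le4/3$. We claim that there is $\ell_0>0$ such that every fluid limit from a direction with $g\ge0$ satisfies

$$P\Big(\int_0^T|\dot\theta|\,d\tau\ge\ell_0\Big)\ge\frac34. \tag{9}$$

Consider an outward direction $\theta_0$. If $\hat X$ stays in $\mathcal D$ during $[0,T]$, then $\nu\ge RT/2$. By Proposition 2 and Markov's inequality, for small $\ell$ any fluid limit started in $J$ remains there during $[0,T]$ with probability at most $1/4$. This proves (9), with $\ell/2$ in place of $\ell_0$, for starting directions within $\ell/2$ of $\theta_0$.

Since $\delta\ne0$, the outward directions form the compact set $\{f=0,\ g\ge0\}$. Cover it by finitely many of these open neighbourhoods. The rest of $\{g\ge0\}$ is a compact set on which $f\neq0$, so every solution started there moves by a fixed positive amount. This proves the claim.

Choose $L$ with $e^{-L\ell_0}\le1/4$ and put
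$$V=r\exp\Big(-L\int_0^\theta\operatorname{sgn}f\Big).$$
Along any solution from $z$, a change of variables gives
$$V(u(\tau))=V(z)\,r(\tau)\exp\Big(-L\int_0^\tau|\dot\theta|\Big).$$
If $g(z)\ge0$, then (9) gives $EV(u(T))\le\frac43(\frac14+\frac14)V(z)$. If $g(z)<0$, then $r$ decreases at a definite rate along all solutions for a short time. In both cases the hypothesis of Lemma 1(a) holds. ∎

### 4.2. Instability conditions

In the plane, the instability criterion needs no modulus.

**Proposition 3.** *Let $N=2$ and assume (R). If $\delta$ is nowhere zero and satisfies (U), then $X$ is transient.*

**Proof.** Let $\theta_2=\inf\{\theta:f(\theta)<0\}$ and $\theta_1=\sup\{\theta<\theta_2:f(\theta)>0\}$. Then $f=0$ on $[\theta_1,\theta_2]$, so $g$ is nonzero and of constant sign on a neighbourhood of this interval. In that neighbourhood choose $a<\theta_1$ and $a'>\theta_2$ with $f(a)>0>f(a')$.

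Solutions from $[a,a']$ lie in $(a,a')$ at all positive times. By (U) one of them is unbounded, so $g>0$ on $[a,a']$. Lemma 1(b) applies with $\mathcal K=[a,a']$. ∎

## 5. Examples

### 5.1. Hölder exponents below 1/4 in dimension 2

**Theorem 2.** *For every $\alpha\in(0,1/4)$ there is a transient process on $\mathbb Z_+^2$ satisfying (R), with constant birth rates, whose drift is nowhere zero, is $\alpha$-Hölder on $\Sigma$, and satisfies (S).*

Pemantle [15] showed that an urn process can converge from one side to a point where its angular field touches zero, provided the field is weak enough there. We keep such a weak field at every lattice point that the escaping process visits. Between the directions of those points we make the field large enough for a solution of (2) to pass through.

**Proof.** Choose $\beta\in(2\alpha,1/2)$ and put
$$\mathcal Q=\{\tfrac12\}\cup\{p/k:\ p\in\mathbb Z,\ k\ge1,\ 0<\tfrac12-p/k\le2k^{-\beta}\}.$$
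Let $I_0\subset(1/4,3/4)$ be a closed interval centred at $1/2$, and on it define
$$f(\theta)=\beta\,|\theta-\tfrac12|+\operatorname{dist}(\theta,\mathcal Q)^\alpha .$$
Take $I_0$ small enough that $f\le1$ there. Extend $f$ piecewise linearly through the values
$$f(0)=3,\quad f(\tfrac14)=1,\quad f(\tfrac34)=0,\quad f(\tfrac78)=-1,\quad f(1)=-3 .$$
Let $g$ be Lipschitz and supported in $[1/4,7/8]$, with $|g|\le1$, $g=1$ on $I_0$ and $g=-1$ near $3/4$. Set
$$\delta=\big(\theta g+f,\ (1-\theta)g-f\big),\qquad\lambda_i=3,\qquad\phi_i=3-\delta_i .$$
Then (R) holds and $\delta$ is $\alpha$-Hölder. The only zeros of $f$ are $1/2$ and $3/4$, so $\delta$ never vanishes.

*Condition (S).* Points of $\mathcal Q$ at distance at least $s/2$ from $1/2$ have denominators at most $(4/s)^{1/\beta}$. They are therefore at least $(s/4)^{2/\beta}$ apart. For small $s$ this gives
$$\int_{1/2-2s}^{1/2-s}\operatorname{dist}(\theta,\mathcal Q)^{-\alpha}\,d\theta\le Cs^{1-2\alpha/\beta},$$
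which is summable over dyadic $s$. Just to the right of $1/2$ we have $f\ge(\theta-1/2)^\alpha$. Hence $1/f$ is integrable on $I_0$, and inverting $\int d\theta/f$ gives a solution that crosses $I_0$ in finite time.

From every direction, some solution thus reaches, in bounded $\tau$-time, a neighbourhood of $3/4$ on which $g=-1$. It stays there and drains at unit rate in the clock of (1). This proves (S).

*Transience.* Let $\zeta=(\frac12-\theta)r^\beta$. At a lattice point with $0<\zeta\le2$ and $r$ large, we have $\theta\in\mathcal Q\cap I_0$. There $g=1$ and $f=\beta(\frac12-\theta)$, so
$$\mathcal Lr=1,\qquad \mathcal L\zeta=\big(\beta(\tfrac12-\theta)-f\big)r^{\beta-1}+O(r^{\beta-2})=O(r^{\beta-2}).$$
The jumps of $\zeta$ are $O(r^{\beta-1})$.

Start with $r=R$ and $|\zeta-1|\le1/4$, and stop when $|\zeta-1|>1/2$ or $r(X_t)<(R+t)/2$. Until then $r(X_t)-R-t$ is a martingale. By Doob's inequality on dyadic time intervals, the probability of stopping for the second reason is $O(1/R)$.

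Before stopping, the total drift of $\zeta$ is $O(R^{\beta-1})$, and its martingale part has variance at most
$$C\int_0^\infty(R+t)^{2\beta-2}dt=O(R^{2\beta-1}).$$
Since $\beta<1/2$, the probability of ever stopping tends to $0$ as $R\to\infty$. Hence $X$ is transient. ∎

### 5.2. Non-Osgood drifts in dimension 3 and more

**Theorem 3.** *Let $N\ge3$ and let $\omega$ be a modulus with $\Omega=\int_0^1dt/\omega(t)<\infty$. There is a nowhere vanishing drift $\delta$ with modulus $\omega$ that satisfies both (S) and (U). It is the drift of two processes satisfying (R), both with smooth death rates, of which one is positive recurrent and the other transient.*

The direction will travel around a circle, passing through five stages in each lap.

1. It is pressed onto the circle, up to an error of the size of the noise.
2. A Lipschitz field makes this error positive with high probability.
3. In one of the two processes, extra noise erases that bias.
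4. A non-Osgood field magnifies the error to macroscopic size.
5. The population shrinks if the error is positive and grows if it is negative.

**The drift.** Fix a plane $E\subset\{v:\sum v_i=0\}$ and let $z_*=(1/N,\dots,1/N)$. For a small $d>0$, write $z=z_*+dp+w$ with $p\in E$ and $w\perp E$. Let $(\varrho,s)$ be polar coordinates of $p$, with $s\in\mathbb R/2\pi\mathbb Z$, and put $y=\varrho-1$.

Choose the following functions.

* A smooth $a\ge0$ supported in $[0,1/2]$, with $\int a=1$ and $a\ge1$ on $[1/8,3/8]$. Put $a_k(s)=a(s-k)$ for $k=1,\dots,5$.
* Smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. The first equals $1$ for $|y|\le2/3$ and vanishes for $|y|\ge3/4$. The second equals $1$ for $|y|\le1/4$ and vanishes for $|y|\ge1/3$.
* A function $B_0(\varrho)$, locally Lipschitz on $(0,\infty)$, which is positive on $(0,2/3)$, zero on $[2/3,4/3]$ and negative beyond. It equals $\omega(\varrho)$ for $\varrho\le1/8$ and $-\varrho$ for $\varrho\ge3$.
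* A smooth $g(p)$, equal to $-1$ for $\varrho\le1/8$ and for $\varrho\ge2$, and equal to $a_5(s)\gamma(y)$ for $|y|\le1/2$. Here $-1\le\gamma\le3$, with $\gamma=-1$ for $y\ge1/4$ and $\gamma=3$ for $y\le-1/4$.

Write $\tilde\omega(y)=\operatorname{sgn}(y)\,\omega(|y|)$. For a parameter $\Lambda>0$, let $F$ be the planar field with radial velocity

$$B=B_0(\varrho)-4\Omega a_1(s)\chi_1(y)\tilde\omega(y)+\chi_2(y)\big(\Lambda a_2(s)|y|+4\Omega a_4(s)\tilde\omega(y)\big).$$

Its angular velocity is a smooth function of $\varrho$, equal to $1$ for $\varrho\le2$ and to $0$ for $\varrho\ge3$. Set
$$\delta(z)=g(p)z+dF(p)-w.$$
Equation (2) then reads
$$\dot r=g(p)r,\qquad\dot p=F(p),\qquad\dot w=-w .$$

By concavity, $\tilde\omega(y)$, the map $p\mapsto\omega(|p|)p/|p|$ and all Lipschitz functions have modulus $\omega$ on bounded sets. Hence so does $\delta$. The field $F$ vanishes only at $p=0$, where $g=-1$, so $\delta$ vanishes nowhere.

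Put
$$\mathcal K=\{|y|\le\tfrac12,\ |w|\le\tfrac1{4N}\},\qquad\mathcal K_0=\mathcal K\cap\{s=0\}.$$
Solutions from $\mathcal K$ lie in its interior at all positive times. Solutions with $1/8\le\varrho(0)\le2$ have $\dot s=1$ and enter $\mathcal K$ by a time $T_0$. Neither $T_0$ nor $G$ depends on $\Lambda$ or $d$.

**The rates.** On the face $z_i=0$ we have $\delta_i=1/N+d\,(F(p)+p)_i$, and $F(p)+p$ is bounded. Given $\Lambda$, choose $d\le1/(8N)$ so that $\delta_i>0$ on this face, for every $i$. Then $z_i\ge1/(2N)$ on $\mathcal K$. For $\Gamma\ge0$ define
$$k(z)=k_0\big(1+\Gamma a_3(s)\chi_1(y)\big),\qquad\phi_i=k(z)z_i,\qquad\lambda_i=\delta_i+\phi_i .$$
Choose $k_0\ge2N\max_i\sup|\delta_i|$ large enough that all $\lambda_i$ are positive when $\Gamma=0$. Then (R) holds for every $\Gamma\ge0$, and the drift does not depend on $\Gamma$.

**Lemma 5.** *For each $\eta\in(0,1/10)$ there are $\Lambda$ and $\Gamma_1$ such that every fluid limit from $\mathcal K_0$ satisfies*
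$$P\big(r(2\pi)=e^{-1}\big)\ge1-\eta\quad\text{if }\Gamma=0,\qquad P\big(r(2\pi)=e^{3}\big)\ge\tfrac13\quad\text{if }\Gamma=\Gamma_1 .$$

**Proof.** Work along a sequence that defines the fluid limit, and consider the time windows
$$[0,\tfrac74],\qquad[\tfrac74,\tfrac{11}4],\qquad[\tfrac{11}4,\tfrac{15}4],\qquad[\tfrac{15}4,\tfrac{19}4].$$
On these windows every solution from $\mathcal K_0$ has $s=\tau$, $r=1$ and $w=w(0)e^{-\tau}$. It also has $y=0$ on the second and third windows.

We may stop $\hat X$ when $u_R$ departs from this description, or its direction departs from $\mathcal K$, by a small fixed amount. This happens with probability tending to $0$. In the $j$-th window, only $a_j$ can then be nonzero.

*The noise.* Put $\epsilon=\sqrt{k_0/(d^2R)}$. Along $\hat X$ we have
$$y(\tau)=y(0)+\int_0^\tau B\,d\tau'+\epsilon\,m(\tau),$$
where $m$ is, up to a uniform $o(1)$, a martingale with jumps $O(R^{-1/2})$. With $n=p/|p|$, the rate of its predictable variation is asymptotically
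$$v=k_0^{-1}\sum_i(\lambda_i+\phi_i)\big(n_i-\langle n,z\rangle\big)^2 .$$
On $\mathcal K$ we have $kz_i\le\lambda_i+\phi_i\le3kz_i$. Since $\sum n_i=0$, $|n|=1$ and $z_i\ge 1/(2N)$, it follows that

$$\frac{1+\Gamma a_3(s)}{2N}\le v\le3\big(1+\Gamma a_3(s)\big). \tag{10}$$

By Doob's inequality there is $K$, depending only on $\eta$, such that the following event has probability at least $1-\eta/2-o(1)$. The oscillation of $m$ is at most $K$ in windows 1, 2 and 4, and also in window 3 if $\Gamma=0$. The pathwise estimates below are made on this event. Put $h=K\epsilon$.

On windows 2 and 3 the fluid path is deterministic. Martingales whose jumps tend uniformly to zero, and whose predictable variations converge in probability to a continuous deterministic function, converge to the corresponding time-changed Brownian motion [8, Theorem 7.1.4]. So on these windows the increments of $m$ converge to those of a Brownian motion run at a deterministic speed satisfying (10).

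*Window 1.* Suppose that $y>2h$ throughout the window. The absolutely continuous function $\tilde y=y-\epsilon m$ satisfies $0<\tilde y\le\min(2y,1)$. By concavity of $\omega$,
$$\dot{\tilde y}\le-4\Omega a_1(s)\omega(y)\le-2\Omega a_1(s)\omega(\tilde y).$$
Integration gives $\Omega\ge2\Omega\int a_1(s)\,d\tau$. This is impossible, because the last integral is close to $1$.

Hence $y\le2h$ at some time in the window. Since $B\le0$ when $y>0$, we get $y(7/4)\le3h$. By symmetry, $U=y/\epsilon$ satisfies $|U(7/4)|\le3K$.

*Window 2.* Here $dU=\Lambda a_2(s)|U|\,d\tau+dm$. Gronwall's inequality gives

$$|U(11/4)|\le4Ke^{2\Lambda}. \tag{11}$$

For a lower bound, let $I^*=[2+\frac16,2+\frac13]$, on which $a_2(s)\ge1$, and define
$$\Delta(m)=\inf\Big\{\int_{I^*}|m+j|\,d\tau:\ j\text{ nondecreasing}\Big\}.$$
Since $U-m$ is nondecreasing, $\int_{I^*}|U|\ge\Delta(m)$. Therefore

$$U(11/4)\ge\Lambda\Delta(m)-4K. \tag{12}$$

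The functional $\Delta$ is continuous in the uniform norm and is unchanged by adding constants. By (10), the weak limit of $\Delta(m)$ is stochastically at least $\Delta_0/3$, where $\Delta_0$ is the $L^1[0,1/(12N)]$ distance from a standard Brownian path to the nonincreasing functions.

Those functions form a closed set, and a Brownian path is not monotone. So $\Delta_0>0$ almost surely. Choose $\Lambda$, depending only on $\eta$ and $N$, with $P(\Lambda\Delta_0/3>10K)\ge1-\eta/2$.

*Window 3.* Here $dU=dm$. If $\Gamma=0$, then by (12) the oscillation bounds and $U(15/4)\ge5K$ hold together with probability at least $1-\eta-o(1)$.

If $\Gamma=\Gamma_1$, the increment of $m$ over this window is asymptotically a centred Gaussian variable of variance at least $\Gamma_1/(2N)$. Choose $\Gamma_1$ so that this variable is below $-4Ke^{2\Lambda}-5K$ with probability at least $2/5$. By (11), the oscillation bounds and $U(15/4)\le-5K$ then hold together with probability at least $2/5-\eta/2-o(1)$, which exceeds $1/3$ for large $R$.

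*Window 4.* Suppose that $y(15/4)\ge5h$, and put $\tilde y=y-\epsilon(m-m(15/4))$. As long as $y\le1/4$, the function $\tilde y$ is nondecreasing, $y\ge\tilde y/2$, and
$$\dot{\tilde y}\ge2\Omega a_4(s)\omega(\tilde y).$$
Integrating as in window 1 shows that $y$ must exceed $1/4$ within the window. In the same way, $y(15/4)\le-5h$ forces $y$ below $-1/4$.

The events $\{\sup y\ge1/4\}$ and $\{\inf y\le-1/4\}$ over this window are closed, so the probability bounds pass to the fluid limit. A solution that reaches $y\ge1/4$ in this window keeps $y\ge 1/4$ until time $2\pi$, and so has $r(2\pi)=e^{-1}$. One that reaches $y\le-1/4$ likewise has $r(2\pi)=e^3$. ∎

**Proof of Theorem 3.** Put $M=e^{G(T_0+2\pi)}$. Choose an integer $j>6\pi G$ with $Me^{-j}\le1/4$, and then $\eta<1/10$ with $j\eta Me^{3j}\le1/4$. These choices do not involve $\Lambda$, $d$ or $k_0$. Take $\Lambda$ and $\Gamma_1$ from Lemma 5.

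*Conditions (S) and (U).* From every direction some solution reaches $\mathcal K_0$ in bounded time. This includes $p=0$, which can be left at once because $\Omega<\infty$.

In each later lap the solution arrives at $s=4$ with $y=0$, and it can leave to either side and reach $|y|\ge1/4$. Always choosing the positive side multiplies $r$ by $e^{-1}$ per lap. Then $r\to0$ and $\int_0^\infty r\,d\tau$ is uniformly bounded, which is (S). Always choosing the negative side multiplies $r$ by $e^3$ per lap. This gives $r\ge ct$ uniformly in the clock of (1), and hence (U).

*Later laps.* Lemma 5 holds along every sequence of starting points whose directions approach $\mathcal K_0$. By the Markov property of $\hat X$, its bounds therefore apply to $r(\tau+2\pi)/r(\tau)$ at any deterministic time $\tau$ at which the fluid direction is almost surely in $\mathcal K_0$. This ratio always lies in $[e^{-1},e^3]$.

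*Positive recurrence for $\Gamma=0$.* We apply Lemma 1(a) with $V=r$. If $\varrho(0)<1/8$ or $\varrho(0)>2$, then $g=-1$ nearby and a short time suffices.

Otherwise there is a deterministic $\tau_1\le T_0+2\pi$ at which every solution from the given point is in $\mathcal K_0$. With probability at least $1-j\eta$, each of the next $j$ laps multiplies $r$ by $e^{-1}$. Hence
$$E\,r(\tau_1+2\pi j)\le Me^{-j}+j\eta Me^{3j}\le\tfrac12 .$$

*Transience for $\Gamma=\Gamma_1$.* From a point of $\mathcal K$, every solution is in $\mathcal K_0$ at a deterministic time $\tau_1\le2\pi$. Each later lap adds at least $\frac13\cdot3-\frac23=\frac13$ to $E\log r$. Thus
$$E\log r(\tau_1+2\pi j)\ge j/3-2\pi G>0,$$
and Lemma 1(b) applies. ∎

## 6. Conclusions

Under (R), the two criteria of [13] extend exactly as follows.

| | (S) implies positive recurrence | (U) implies transience |
|---|---|---|
| $N=2$, $\delta$ nowhere zero | for Hölder exponents $\alpha\ge1/4$ and for no smaller exponent | for all continuous drifts |
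| $N\ge3$ | for Osgood moduli and for no other modulus | for Osgood moduli and for no other modulus |

Two planar questions remain open here. One is to locate the threshold among moduli of the form $t^{1/4+o(1)}$. The other is whether Theorem 1 remains true when the drift may vanish on some rays.
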